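# Learning-Augmented Online Regression along Orbits of Interval Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictions of future examples often come from a dynamical model of the data. Raman, Xie and Zhou showed that functions of variation at most $V$ can be learned online with regret $\tilde O(\sqrt{V(M+1)T})$, given a Predictor that makes $M$ mistakes. We determine how far this can be improved when the examples follow a map of the interval except at $M$ shocks, and the labels are adversarial. For known Lipschitz maps, their bound is tight. For known maps with boundedly many monotone pieces, the product becomes a sum: the minimax regret is $\tilde\Theta(\sqrt{(V+M)T})$. For an unknown map without shocks, the regret is $\Theta(T)$ under Lipschitzness alone, $\Theta(T/\log T)$ under piecewise monotonicity alone, and $\tilde\Theta(\sqrt T)$ under both. In the last case the transductive rate is attained up to logarithms, although every Predictor can be made to err in every round.

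## 1 Introduction

Online regression is a game of $T$ rounds. In round $t$, the learner sees an example $x_t$, predicts $\hat y_t$, and then sees the label $y_t$. Its regret is its total loss minus that of the best function in a class. We focus on the class $\mathcal F_V$ of functions $[0,1]\to[0,1]$ with total variation at most $V$. It contains the thresholds, so an adversary can force linear regret by binary search [Lit88].

Raman, Xie and Zhou [RXZ25] showed that predictions of future examples remove this obstacle. In the transductive setting, where all examples are known in advance, the regret is $\tilde O(\sqrt{VT})$. Restarting a transductive learner after each of a Predictor's $M$ mistakes gives regret

$$\tilde O\big(\sqrt{V(M+1)T}\big)\tag{1}$$

(their Theorem 4.1 and Corollary 3.10). The source of Predictors that they propose is a noise-free dynamical system that can be identified from the data.

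**Example 1.1.** The density $x_t$ of a pest evolves by a one-humped map $x_{t+1}=g(x_t)$, except in $M$ seasons with an outside shock. Such maps can be chaotic [May76]. A grower predicts crop damage $y_t$ from $x_t$. If $g$ is known, iterating it gives a Predictor with $M$ mistakes. If only the shape of $g$ is known, exact predictions are unavailable.

This leads to the following question.

> *When the examples follow a dynamical system, is the bound (1) optimal, and is a Predictor needed at all?*

### 1.1 Our Results

The answers depend on whether the map is Lipschitz and on its number $k$ of monotone pieces, called *laps*.

**Theorem 1.2 (Known map, informal statement of Theorem 3.4 and Corollary 3.5).** *The bound (1) is tight up to logarithms for Predictors that iterate a $25$-Lipschitz map. For maps with $k$ laps, the worst-case minimax regret is*

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{T\big(M+V\min\{M+1,\log 2k\}\big)}\Big\}\Big).\tag{2}$$

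For example, if $k$ is constant and $V=M=\sqrt T$, then (1) is vacuous, while the true rate is $\tilde\Theta(T^{3/4})$.

Our main result concerns a learner that has no Predictor and does not know the map.

**Theorem 1.3 (Unknown map, informal statement of Theorem 4.1).** *Fix $V,L\ge1$, $k\ge2$ and $\gamma\in[0,1)$, and let $M\le T^\gamma$. The minimax regret is as follows.*

| The unknown map is | Minimax regret |
|---|---|
| $L$-Lipschitz | $\Theta(T)$ |
| piecewise monotone with $k$ laps | $\Theta(T/\log T)$ |
| both | $\tilde\Theta(\sqrt{(M+1)T})$ |

The last row matches what (1) gives to a learner that knows the map. It does not follow from [RXZ25]. On this family every Predictor can be forced to make $T-1$ mistakes (Remark 4.8), and their bound for approximate predictions needs a Lipschitz function class, which $\mathcal F_V$ is not. We also show that some logarithmic loss relative to the transductive rate is necessary.

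### 1.2 Related Work

**Learning with predictions.** Raman and Tewari [RT24] introduced the Predictor model and the restart algorithm, and showed that the resulting bound can be tight in realizable classification. Their paper and [RXZ25] are the closest to this one. Livni and Singla [LS26] instead reveal a random sample of the stream in advance.

**Learning from dynamical systems.** Raman, Subedi and Tewari [RSuT24] study prediction of the next state. Voitovych, Shetty, Golowich and Rakhlin [VSGR26] learn VC classes when the examples follow an unknown linear system driven by random noise. Our model has no noise and no distributional assumption. It is an instance of the constrained adversaries of [RST11]. We know of no earlier regret bounds specific to orbits of interval maps.

**Borrowed techniques.** Building experts from short descriptions and proving lower bounds with blocks of random labels follow [BPS09]. Algorithmic chaining goes back to [CL99, GG15], and Lemma 2.2 is essentially the version in [LS26]. Itineraries and closest returns are standard in one-dimensional dynamics [MT88, dMvS93]. The logarithmic detours in our $T/\log T$ lower bound were suggested by subdivisions in queue layouts [DW05].

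## 2 Preliminaries

Examples, labels and predictions lie in $[0,1]$. Throughout, $T\ge3$, $1\le V\le T$, $0\le M<T$ and $v=\lfloor V\rfloor+2$. Tildes hide powers of $\log T$. We state results for the loss $|\hat y-y|$. The upper bounds hold, with deterministic learners, for every loss that is convex and $1$-Lipschitz in $\hat y$.

### 2.1 Orbits with Shocks

For a family $\mathcal G$ of maps $[0,1]\to[0,1]$, let $\mathcal Z(\mathcal G,M)$ be the set of sequences $x_{1:T}$ such that some $g\in\mathcal G$ satisfies $x_{t+1}=g(x_t)$ for all but at most $M$ values of $t$. The exceptions are *shocks*. They split time into at most $M+1$ *segments*. Define

$$R(\mathcal G,M)=\inf_{\mathcal A}\ \sup_{x_{1:T}\in\mathcal Z(\mathcal G,M),\ y_{1:T}}\Big(\mathbb E\sum_t|\hat y_t-y_t|-\inf_{f\in\mathcal F_V}\sum_t|f(x_t)-y_t|\Big),$$

where $\mathcal A$ ranges over randomized learners.

The case $\mathcal G=\{g\}$ is the model of [RXZ25] with the Predictor that forecasts $g(x_t),g^2(x_t),\dots$. This Predictor is lazy in their sense, and its mistakes are exactly the shocks.

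Let $\mathrm{Lip}_L$ be the family of $L$-Lipschitz maps. Let $\mathrm{Mon}_k$ be the family of maps that are strictly monotone on each part of some partition of $[0,1]$ into at most $k$ intervals, the *laps*. These maps need not be continuous.

**Itineraries.** The *itinerary* of $x$ is the infinite word listing the laps of $x,g(x),g^2(x),\dots$. For a finite word $w$, let $[w]$ be the set of points whose itinerary starts with $w$. By induction, $[w]$ is an interval. For $j\le|w|$, the map $g^j$ is strictly monotone on $[w]$, in a direction determined by $w$. In particular, if two itineraries differ, their letters up to the first difference determine the order of the two points.

A word has *period* $p$ if its letters at distance $p$ agree. The Fine–Wilf theorem [FW65] says that a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

### 2.2 Covers and Chaining

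A *step labeling* of $x_{1:T}$ is a vector $u_t=b\oplus\bigoplus_i\mathbf 1[x_t>\theta_i]$, where $b\in\{0,1\}$ and there are at most $v$ thresholds $\theta_i\in[0,1]\setminus\{x_1,\dots,x_T\}$.

**Lemma 2.1.** *For $f\in\mathcal F_V$, the vector $(f(x_t))_t$ is a convex combination of step labelings.*

*Proof.* Sort the distinct examples. The values of $f$ lie in the polytope $\{w\in[0,1]^n:\sum_j|w_{j+1}-w_j|\le V\}$. At a vertex, at most one maximal constant block has a value in $(0,1)$. Otherwise the variation is locally linear in the values of two such blocks, and we could move both ways along a line on which it is constant. Rounding the one fractional block to $0$ or to $1$ adds at most $2$ to the variation. ∎

An *expert* outputs a bit in round $t$ as a function of $x_{1:t}$. A finite set of experts is a *$\Delta$-cover* of $\mathcal Z$ if every step labeling of every sequence in $\mathcal Z$ differs from some expert in at most $\Delta$ rounds.

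We construct covers by giving descriptions of experts. A description may depend on the entire sequence, the map and the thresholds. The decoder sees only the description and $x_{1:t}$, and knows $\mathcal G$.

**Lemma 2.2.** *Let $T=\Delta_0\ge\dots\ge\Delta_J>0$ and $0<H_1\le\dots\le H_J$. If $\mathcal Z$ has a $\Delta_j$-cover of log-size at most $H_j$ for each $j\ge1$, then some learner has regret at most*

$$\Delta_J+4\sum_{j=1}^J\big(\sqrt{H_j\Delta_{j-1}}+H_j\big)$$

*on $\mathcal Z$. In particular, let $Q\ge1$. If for every $\Delta\in[Q,T]$ there is a $\Delta$-cover of log-size at most $Q^2/\Delta$, then the regret is $O(Q\log T)$.*

*Proof.* We use the Prod algorithm [CMS07]. With $n$ actions, losses $z_t\in[-1,1]^n$ and $\eta\in(0,1/2]$, its regret to action $i$ is at most $\eta^{-1}\log n+\eta\sum_tz_t(i)^2$.

Let $\mathcal E_j$ be the covers, and let $\mathcal E_0=\{0\}$. At level $j$, run Prod on the differences $e-e'$ with $(e,e')\in\mathcal E_j\times\mathcal E_{j-1}$, using $\eta=\min\{1/2,\sqrt{H_j/\Delta_{j-1}}\}$. Let $w_t$ be the sum over levels of the weighted average differences, and predict $w_t$ clipped to $[0,1]$.

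Extend the loss convexly to $\mathbb R$, with slope $-1$ below $0$ and slope $1$ above $1$. Clipping does not increase this loss. Let $s_t\in[-1,1]$ be a subgradient at $w_t$, and charge each pair $s_t(e_t-e'_t)$.

For a step labeling $u$, choose $e^j\in\mathcal E_j$ with at most $\Delta_j$ errors. Then $e^j$ and $e^{j-1}$ differ at most $2\Delta_{j-1}$ times. Summing the Prod bounds shows that $\sum_ts_t(w_t-u_t)$ is at most the stated quantity. Lemma 2.1 extends this to $\mathcal F_V$, and convexity bounds the regret.

For the last claim, take $\Delta_j=2^{-j}T$ for as long as $\Delta_j\ge Q$. Each level contributes $O(Q)$. ∎

### 2.3 Random Labels

**Lemma 2.3.** *Let the labels be independent fair bits, and fix disjoint groups of rounds of sizes $m_1,\dots,m_h$. Suppose that each example is determined by the majority labels of the groups already completed. Suppose also that, for each outcome of the majorities, some $f\in\mathcal F_V$ equals the majority label on all examples of each group. Then every learner has expected regret at least $\sum_i\sqrt{m_i/8}$. For $h\le T$ groups of size $\lfloor T/h\rfloor$, this is at least $\sqrt{hT}/4$.*

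*Proof.* The learner's expected loss is $1/2$ in every round. So is that of $f$ outside the groups. On a group of size $m$, Khintchine's inequality shows that $f$ has expected loss at most $m/2-\sqrt{m/8}$. ∎

## 3 Minimax Regret for a Known Map

In this section we show that, for maps with few laps, the costs of variation and of shocks add. We then give matching lower bounds.

### 3.1 Upper Bound on the Minimax Regret

**Theorem 3.1.** *For every $g\in\mathrm{Mon}_k$,*
$$R(\{g\},M)=O\big(\sqrt{T(V\log 2k+M)}\,\log^2T\big).$$

The decoder can compute the itinerary of $x_t$, so we describe a prefix of the itinerary of each threshold. One shared dictionary makes these prefixes cheap. Comparisons that the prefixes leave open are postponed to $O(M+1)$ checkpoints.

Set $n=\lceil T/(M+1)\rceil$, $c=2\lceil\log_2v\rceil+2$ and $A=(c+1)n$. Fix $x_{1:T}\in\mathcal Z(\{g\},M)$ and $0<\tau\le T$. A word $w$ *occurs* at time $t$ if $x_t\in[w]$. It is *frequent* if it occurs at least $\tau$ times.

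**Lemma 3.2 (Dictionary).** *There is a string of length $O(T\log^2T/\tau)$ such that every nonempty frequent word of length at most $4A$ is a prefix of $uuu\cdots$ for some substring $u$.*

*Proof.* For each power of two $\ell<8A$, cut every segment into windows of $\ell$ rounds, the last possibly shorter. There are at most $T/\ell+M+1$ such windows. The *transcript* of a window is the first $2\ell$ letters of the itinerary of its first example. All transcripts together have length $O(T\log T+(M+1)A)=O(T\log T)$.

Let $w$ be frequent with least period $p$, and take $\ell\in[p,2p)$. Occurrences of $w$ in one segment are at least $p$ apart, so at least $\tau/2$ windows at this level contain an occurrence. Each of their transcripts contains the first $p$ letters of $w$.

Keep each transcript independently with probability $\min\{1,C\log T/\tau\}$, and concatenate those kept. There are at most $4AT$ words to serve. For a large constant $C$, a union bound and Markov's inequality show that some outcome serves all of them and has the stated length. ∎

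**Lemma 3.3 (Few orders).** *Fix at most $v$ words $W_i$ of length $4A$. As the $\theta_i$ range over the intervals $[W_i]$, the points $\theta_{i,a}=g^a(\theta_i)$ with $0\le a<n$ take at most $T^{O(v)}$ weak orders.*

*Proof.* Call an ordered pair $((i,a),(j,b))$ with $a,b<n$ *open* if the two itineraries agree in their first $4A-n$ letters. The words determine which pairs are open, and they determine the order of every other pair.

Let $U_i$ be the first $2A$ letters of the itinerary of $\theta_{i,A}$, and let $p_i$ be its least period. Split the configurations $(\theta_i)_i$ into at most $13^v$ classes according to the weak orders of the triples $\theta_{i,A},\theta_{i,A+p_i},\theta_{i,A+2p_i}$.

*Claim: if $0<d<A$ is a period of $U_i$, then the class determines the sign of $\theta_{i,A+d}-\theta_{i,A}$.* By Fine–Wilf, $d=jp_i$ for an integer $j$. Put $h=g^{p_i}$ and $z_l=\theta_{i,A+lp_i}$. The points $z_0,\dots,z_j$ share their first $p_i$ letters, so they lie in an interval on which $h$ is strictly monotone.

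- If $h$ is increasing, then $z_j-z_0$ has the sign of $z_1-z_0$.
- If $h$ is decreasing and $j$ is even, it has the sign of $z_2-z_0$.
- If $h$ is decreasing and $j$ is odd, then $h(z)-z$ has opposite signs at $z_0$ and $z_j$, or vanishes at both. This function is strictly decreasing, so $z_j-z_0$ has the sign of $z_1-z_0$.

This proves the claim.

By the Sauer–Shelah lemma, it suffices to show that no class shatters more than $2v$ of the bits $\mathbf 1[\theta_{i,a}<\theta_{j,b}]$ of open pairs. Suppose one does, and view each shattered pair as an edge $ij$ of a multigraph. Repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three. Breadth-first search then gives a cycle of length at most $c$, possibly a loop or a double edge.

Walk around this cycle from a vertex $i_0$, starting at the point $\theta_{i_0,A}$. To cross an edge from its end $(i,a)$ to its end $(j,b)$, write the current point as $\theta_{i,a+m}$ and move to $\theta_{j,b+m}$. The second index changes by less than $n$ per step, so $0\le m\le2A-n$ throughout. Consecutive points therefore share their first $2A$ letters.

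The walk ends at $\theta_{i_0,A+d}$ with $|d|<A$. Traversing the cycle the other way if necessary, we may assume $d\ge0$. Then $d$ is zero or a period of $U_{i_0}$. Hence the two ends of the walk compare in the same way throughout the class.

On the other hand, $g^m$ is strictly monotone between the two points of an open pair. So the bit $1$ on an edge forces the corresponding step strictly in a fixed direction, and the bit $0$ forces it weakly in the other. One assignment of bits makes every step weakly increasing, and the complementary assignment makes every step weakly decreasing. In one of the two, some step is strict. The ends then compare differently under the two assignments, a contradiction. ∎

*Proof of Theorem 3.1.* Given $\Delta\le T$, set $\tau=\Delta/v$. Let $W_i$ be the shortest prefix of the itinerary of $\theta_i$ that is infrequent or has length $4A$. Call $i$ *long* if $|W_i|=4A$. Cut the segments into at most $2(M+1)$ windows of at most $n$ rounds. We describe:

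1. the dictionary;
2. each $W_i$, by a substring of the dictionary, a length and a last letter;
3. the weak order of the points $\theta_{i,a}$ with $i$ long and $a<n$, using Lemma 3.3;
4. the last time $e$ of each window, and the position of $x_e$ in that order.

The decoder compares $x_t$ with $\theta_i$ as follows. If $x_t\notin[W_i]$, the itineraries decide. If $x_t\in[W_i]$ and $i$ is long, let $e$ end the current window. The order of $x_e=g^{e-t}(x_t)$ and $\theta_{i,e-t}$ is recorded, and it determines the answer. Otherwise the decoder guesses, which happens fewer than $\tau$ times for each $i$.

This gives a $\Delta$-cover of log-size
$$O\big(vT\log(2k)\log^2T/\Delta+(M+1)\log T\big).$$
Apply Lemma 2.2 with $Q=C\sqrt{T(v\log 2k+M)}\log T$. ∎

### 3.2 Lower Bounds on the Minimax Regret

Lipschitzness cannot replace the bound on the number of laps. We construct a map under which a single shock advances many binary searches at once.

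**Theorem 3.4.** *For all $T,V,M$, there is $g\in\mathrm{Lip}_{25}$ with*
$$R(\{g\},M)=\Omega\big(\min\{T,\sqrt{V(M+1)T}\}\big).$$

*Proof.* Let $d=\lfloor(V+1)/2\rfloor$, $r=\min\{M+1,\lfloor T/d\rfloor\}$ and $m=\lfloor T/(dr)\rfloor$. Divide $[0,1]$ into $d$ equal cells. Number their centers $c_i$, $i\in\mathbb Z_d$, so that $|c_{i+1}-c_i|\le2/d$. This is done by going up through alternate cells and back down through the others.

For $w=(w_1,\dots,w_j)$ with $0\le j\le r$ and $w_l\in\{\pm1\}^{\mathbb Z_d}$, define

$$x(i,w)=c_i+\frac1d\sum_{l=1}^{j}\sum_{b=0}^{d-1}w_l(i+b)\,5^{-(l-1)d-b-1},\qquad g(x(i,w))=x(i+1,w).$$

Thus $g$ rotates each block of $d$ digits by one place.

If two points of one cell first differ in digit $P$, they are at least $5^{-P}/(2d)$ apart. Their images agree before digit $P-1$, so they are at most $12.5\cdot5^{-P}/d$ apart. Points of different cells are at least $1/(2d)$ apart, and $g$ moves each by at most $2.5/d$. Hence $g$ is $25$-Lipschitz on these points. Extend it by linear interpolation, keeping it constant beyond the extreme points.

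Stage $j\le r$ starts at $x(0,w_{<j})$ and follows $g$ for $dm$ rounds. The $m$ visits to $x(i,w_{<j})$ form a group. Set $w_j(i)=+1$ if its majority label is $0$, and $w_j(i)=-1$ otherwise. After stage $r$, continue the orbit. There are at most $r-1\le M$ shocks.

The difference $x(i,w_{\le r})-x(i,w_{<j})$ has sign $w_j(i)$. So the function equal to $\mathbf 1[x>x(i,w_{\le r})]$ on cell $i$ agrees with every majority. Its variation is at most $2d-1\le V$. Lemma 2.3 gives regret at least $\sqrt{drT}/4$. ∎

**Corollary 3.5.** *The quantity $\sup_{g\in\mathrm{Mon}_k}R(\{g\},M)$ is given by (2).*

*Proof.* The upper bound combines Theorem 3.1, the bound (1) and the trivial bound $T$. For the lower bound, let $d$ be as above and use three maps.

- The identity map, with the construction above for a single cell, gives $\Omega(\sqrt{(M+1)T})$.
- The map $x\mapsto x/2$, with $x_1=1$ and $d$ consecutive groups, gives $\Omega(\sqrt{VT})$. This suffices when $k<4d^2$, since then $\log 2k=O(\log T)$.
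- If $k\ge4d^2$, take $g(x)=kx\bmod1$ with $g(1)=1$, and let $r=\min\{M+1,\lfloor\log_2(k/d)\rfloor,\lfloor T/d\rfloor\}$. Run $d$ binary searches on disjoint ranges of $2^r-1$ laps. Every finite word starts some itinerary. So one starting point per stage can visit each of the $d$ queried laps $\lfloor T/(dr)\rfloor$ times. Lemma 2.3 gives $\sqrt{drT}/4$, and $\lfloor\log_2(k/d)\rfloor\ge\frac12\log_2k$. ∎

## 4 Minimax Regret for an Unknown Map

In this section the learner knows only the family that contains the map.

**Theorem 4.1.** *Fix $V,L\ge1$, $k\ge2$ and $\gamma\in[0,1)$, and let $M\le T^\gamma$.*

*(a) $R(\mathrm{Lip}_L,M)=\Theta(T)$.*

*(b) $R(\mathrm{Mon}_k,M)=\Theta(T/\log T)$. The lower bound holds for continuous maps with two laps, no shocks and realizable labels.*

*(c) $R(\mathrm{Lip}_L\cap\mathrm{Mon}_k,M)=\tilde\Theta(\sqrt{(M+1)T})$. With a universal constant, and for every $M<T$, it is*
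$$O\big(Vk\sqrt{(M+1)T\log(LT)}\,\log^2T\big).$$

*(d) $R(\mathrm{Lip}_{70}\cap\mathrm{Mon}_7,0)=\Omega(\sqrt{T\log T})$.*

**Overview.** The decoder can no longer compute itineraries. We partition $[0,1]$ into intervals in which quick returns are monotone, and show that each interval costs $O(\log T)$ bits. Piecewise monotonicity gives a partition whose size is exponential in the return time $B$ that counts as quick. Lipschitzness reduces the size to $O(k^2\log^2 2B)$, if we allow exceptional intervals that are handled by measuring distances between past examples.

### 4.1 Describing a Threshold without the Map

Fix an integer $1\le B\le T$. For an interval $D$, let $\pi_D$ fix the points of $D$, send points left of $D$ to $-\infty$, and send points right of $D$ to $+\infty$.

**Definition 4.2.** An interval $D$ is *rare* if none of its points returns to $D$ within $B$ steps. It is a *channel* if there is $1\le q\le B$ such that

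1. $\pi_D\circ g^q$ is nondecreasing on $D$, and
2. every point of $D$ that returns within $B$ steps first returns at step $q$.

It is *tame* if it is rare or a channel.

Single points are tame. So is every subinterval $D'$ of a tame interval $D$. For a channel, property 1 passes directly to $D'$. If $x\in D'$ returns to $D'$ at step $j\le B$, its returns to $D$ form a monotone sequence $x,g^q(x),\dots,g^j(x)$, and so $g^q(x)\in D'$.

Now fix one segment, written $x_1,\dots,x_n$, a threshold $\theta$ not among these examples, and a finite nonempty set $\Gamma\subset\mathbb R$ known to the decoder.

**Definition 4.3.** An interval $D$ to the right of $\theta$ is *anchored* if the segment never visits it, or if
$$\theta<x_s+\lambda(x_{s'}-x_s)\le\inf D$$
for some $\lambda\in\Gamma$ and some times $s,s'$ no later than the first visit to $D$. Intervals to the left of $\theta$ are treated symmetrically.

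**Lemma 4.4.** *Suppose that $[0,1]$ is partitioned into $N$ intervals, each tame or anchored. Then $O(N\log(T|\Gamma|))$ bits describe an expert that computes $\mathbf 1[x_t>\theta]$ in all but $n/B+O(N)$ rounds. The decoder does not use $g$.*

*Proof.* Split each channel $D$ into three parts, according to whether the orbit under $h=g^q$ first leaves $D$ to the left, never leaves, or first leaves to the right. By property 1, these parts are intervals, with $h(x)<x$ on the first and $h(x)>x$ on the third. Also split at $\theta$, and discard that point. This gives $O(N)$ *cells*.

A channel cell is *trapping* if it lies in a middle part. Otherwise it is *inward* or *outward*, according to whether $h$ moves its points in the direction of $\theta$ or away from it. Extend the segment to an infinite orbit. A *run* is a maximal sequence of visits to a channel cell at times $t,t+q,\dots$. Different runs in one cell are more than $B$ steps apart. In a rare cell, each visit counts as a run.

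We need two facts.

- A trapping cell has at most one run. After the first visit, the returns to $D$ continue forever and are monotone.
- Let $C$ be an inward cell to the left of $\theta$, and suppose a run ends at the point $e$. Then $h(e)$ is to the right of $C$. By property 1, every visit to $C$ at a point $y\ge e$ also ends a run.

At time $t$, let $C_\ell$ and $C_r$ be the cells closest to $\theta$ on each side among those visited by $x_1,\dots,x_t$. This pair changes only at a first visit to a cell, so time splits into $O(N)$ phases. For each phase we record its starting time and one applicable rule from the following list.

1. *One of the two cells does not exist.* Give the constant correct answer.
2. *One of them is anchored.* Compare $x_t$ with the point in Definition 4.3. There are no errors.
3. *$C_\ell$ is rare, trapping or inward.* Record the times of its first run, up to time $n$. Answer "left" exactly when $x_t\le x_s$ for some $s\le t$ in that run. Errors occur only at visits to $C_\ell$. By the two facts, each error ends a run. The rule for $C_r$ is symmetric.
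4. *Both cells are outward.* Record the step $q$ of $C_\ell$ and the times of the first examples $a_\ell\in C_\ell$ and $a_r\in C_r$. Answer "left" exactly when $x_t\le a_\ell$, or when $t>q$ and $x_t<x_{t-q}<a_r$.

Under rule 4, a point left of $\theta$ is missed only if it starts a run in $C_\ell$, because those runs decrease. If a point $x_t>\theta$ were labeled "left", then $x_{t-q}$ and $x_t$ would both lie in $C_r$. Since $q\le B$, they would lie in the same run. That run increases, which contradicts $x_t<x_{t-q}$.

Thus errors within a phase are more than $B$ steps apart. Each rule is described by $O(1)$ integers up to $T$ and at most one element of $\Gamma$. ∎

If such partitions exist for every segment and threshold, we record the shock times and apply the lemma to each pair. This gives a cover with error and log-size

$$\Delta=\frac{vT}{B}+O\big(v(M+1)N\big),\qquad H=O\big(v(M+1)N\log(T|\Gamma|)\big).\tag{3}$$

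### 4.2 Upper Bound for Piecewise Monotone Maps

**Lemma 4.5.** *For $g\in\mathrm{Mon}_k$, there is a partition of $[0,1]$ into at most $3k^{2B}$ tame intervals.*

*Proof.* Consider $D=[w]$ with $|w|=2B$, and let $p$ be the least period of $w$. If $x,g^j(x)\in D$ with $1\le j\le B$, then $j$ is a period of $w$. So $D$ is rare if $p>B$. Otherwise Fine–Wilf gives $p\mid j$. The first $2B+j$ letters of the itinerary of $x$ then have period $p$, so the first return is at step $p$.

If $g^p$ increases on $D$, then $D$ is a channel. If it decreases, split $D$ into three intervals by the sign of $g^p(x)-x$. The middle one has at most one point. The sign flips at each return after $p$ steps, so a return to an outer part within $B$ steps first happens at step $2p$. The word $w$ starts with the same $p$ letters twice, so $g^{2p}$ increases on $D$. Each outer part is therefore rare or a channel with $q=2p$. ∎

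*Proof of the upper bound in Theorem 4.1(b).* Take $\Gamma=\{0\}$ and $B=\lfloor(1-\gamma)\log T/(4\log k)\rfloor$. Then $(M+1)N=O(T^{(1+\gamma)/2})$. By (3) and Lemma 2.2 with $J=1$, the regret is $O(T/\log T+T^{(3+\gamma)/4}\log T)$. ∎

### 4.3 Upper Bound for Lipschitz Piecewise Monotone Maps

Let $g\in\mathrm{Lip}_L\cap\mathrm{Mon}_k$. By increasing $L$, we may assume that it is an integer and $L\ge2$. Let $B=2^m$, $K=2L$ and $\Lambda=K^{3B}$.

The at most $k-1$ boundaries between laps are *turning points*. A *shell* about $a$ is an interval $D$ with
$$0<\sup_{x\in D}|x-a|\le\Lambda^2\inf_{x\in D}|x-a|.$$
The next lemma says that, as seen from any point, the dynamics is complicated at only a few scales.

**Lemma 4.6.** *For every $a\in[0,1]$, there is a partition of $[0,1]$ into $O(k\log2B)$ intervals, each tame or a shell about $a$.*

*Proof.* Write $a_j=g^j(a)$ and $\rho_j=|a_j-a|$. For $0\le i\le m$, let $r_i$ minimize $\rho_r$ over $1\le r\le2^i$, and put $\varepsilon_i=\rho_{r_i}$. Let $S$ consist of $1$, the numbers $\varepsilon_i$, and the distances from each turning point to each set $\{a_0,\dots,a_{r_i-1}\}$. Then $|S|\le k(m+1)+1$.

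Cut $[0,1]$ at $a$ and at the points $a\pm s/\Lambda$ and $a\pm s\Lambda$ for $s\in S$. Make each cut point an interval by itself. Let $D$ be any other part, which by symmetry lies to the right of $a$. There are three cases for the distances $x-a$ with $x\in D$.

- They lie in $[s/\Lambda,s\Lambda]$ for some positive $s\in S$. Then $D$ is a shell.
- They are less than $\varepsilon_m/\Lambda$. Then $D$ is rare, since a return at step $j\le B$ would give $\rho_j\le(L^B+1)\varepsilon_m/\Lambda<\varepsilon_m$.
- They lie in $(s\Lambda,s'/\Lambda)$, where $s<s'$ are consecutive in $S$ and $s\ge\varepsilon_m$.

We show that $D$ is tame in the third case. Let $i$ be least with $\varepsilon_i\le s$. Put $r=r_i$ and $\bar s=s'/(4L^B)$. Note that $s<\bar s$.

*Step 1: the points $a_0,\dots,a_{r-1}$ are more than $2\bar s$ apart.* We may assume $r\ge2$, so that $i\ge1$ and $\varepsilon_{i-1}\ge s'$. For $0\le j<j'<r$, put $d=j'-j$ and $\delta=|a_j-a_{j'}|$. Applying $g^{r-j'}$ gives $\rho_{r-d}\le L^B\delta+s$. Applying $g^{r-j}$ and using $|a_{r+d}-a_d|\le L^Bs$ gives $\rho_d\le L^B(\delta+2s)$. One of $d$ and $r-d$ is at most $2^{i-1}$. Hence $s'\le L^B(\delta+2s)$, and so $\delta>2\bar s$.

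It follows that no turning point has distance in $(s,\bar s)$ from any $a_j$ with $j<r$. That $a_j$ would be the nearest of the $r$ points, so the distance would be an element of $S$ strictly between $s$ and $s'$.

*Step 2: orbits at these scales follow a fixed sequence of sides.* For any point $y$, define its displacements $u_j(y)=g^j(y)-a_{j\bmod r}$. They satisfy
$$|u_{j+1}|\le L|u_j|+s\le K\max\{|u_j|,s\}.$$
Call $y$ *clear up to $j$* if $|u_l(y)|>Ks$ for all $0\le l\le j$. For $x\in D$ and $j\le B$, the recursion gives

$$|u_j(x)|\le K^Bs'/\Lambda\le\bar s,\qquad\text{and}\qquad|u_j(x)|>\Lambda s\ \Longrightarrow\ x\text{ is clear up to }j.\tag{4}$$

For $j<r$ and a side $\sigma=\pm1$, Step 1 shows that $g$ is monotone on $\{a_j+\sigma u:s\le u\le\bar s\}\cap[0,1]$. The inner endpoint of this interval lands within $Ks$ of $a_{(j+1)\bmod r}$. So all its points that land farther than $Ks$ away land on one side $\sigma'(j,\sigma)$. If a point does so, every point farther out lands at least as far away. If no point does so, choose $\sigma'(j,\sigma)$ arbitrarily.

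Define $\sigma_0=+1$ and $\sigma_{j+1}=\sigma'(j\bmod r,\sigma_j)$. Let $a<y\le y'$ be points whose displacements up to step $j$ have absolute value at most $\bar s$. By induction on $j$,

$$y\text{ is clear up to }j\ \Longrightarrow\ Ks<\sigma_ju_j(y)\le\sigma_ju_j(y').\tag{5}$$

*Step 3: if $D$ is not rare, it is a channel.* Take any $x\in D$ and $1\le j\le B$ with $g^j(x)\in D$. The point $g^j(x)$ is within $\bar s$ of both $a_0$ and $a_{j\bmod r}$, so $r\mid j$ by Step 1. Then $u_j(x)>\Lambda s$. By (4) and (5), $x$ is clear up to $j$ and $\sigma_j=+1$.

Let $q$ be the least positive multiple of $r$ with $\sigma_q=+1$. It does not depend on $x$. The sequence $(\sigma_l)$ has period $q$, so $q\mid j$ by minimality.

If $y\in D$ and $g^q(y)$ is not to the left of $D$, then $u_q(y)>\Lambda s$. By (4) and (5), $g^q(y')\ge g^q(y)$ for all $y'\ge y$ in $D$. This is property 1.

The points $x,g^q(x),\dots,g^{j-q}(x)$ lie to the right of $a$ and are clear up to $q$, with displacements bounded by $\bar s$. By (5), $g^q$ preserves their order. Hence $x,g^q(x),\dots,g^j(x)$ is monotone, and $g^q(x)\in D$. This is property 2. ∎

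The radii of the shells are arbitrary real numbers, which the decoder cannot be told. Applying the lemma a second time lets it read the required scales from the examples.

**Lemma 4.7.** *Let $\Gamma=\{j/\Lambda^2:j\in\mathbb Z,\ |j|\le\Lambda^4\}$. For every segment and threshold, there is a partition of $[0,1]$ into $O(k^2\log^22B)$ tame or anchored intervals.*

*Proof.* Apply Lemma 4.6 at $\theta$. For each visited shell $D$, let $a$ be the first example in $D$, and refine $D$ by the partition of Lemma 4.6 at $a$. It remains to anchor each visited part $D'\subseteq D$ that lies in a shell about $a$.

Say that $D$ lies to the right of $\theta$, and put $\delta=\inf D-\theta$. Let $b$ be the first example in $D'$, and put $w=|b-a|>0$. Since $D$ is a shell about $\theta$, we have $w\le\Lambda^2\delta$. Since $D'$ lies in a shell about $a$, it is contained in $[a-\Lambda^2w,a+\Lambda^2w]$.

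The points $a+\lambda(b-a)$ with $\lambda\in\Gamma$ form a grid on this interval, with spacing $w/\Lambda^2\le\delta$. The largest grid point $z\le\inf D'$ therefore satisfies $z>\inf D'-\delta\ge\theta$. ∎

*Proof of Theorem 4.1(c).* Let $N=O(k^2\log^2T)$ bound the size of the partition in Lemma 4.7 for all $B\le T$. For a large constant $C$, put
$$Q=Cv\sqrt{(M+1)NT\log(LT)}.$$
We may assume $Q\le T$, which implies $Q\ge Cv(M+1)N$.

For $\Delta\in[Q,T]$, choose a power of two $B\in[2vT/\Delta,4vT/\Delta)$. Then $B\le T$ and $\log|\Gamma|=O(B\log L)$. So (3) gives a $\Delta$-cover of log-size at most $Q^2/\Delta$, and Lemma 2.2 proves the upper bound. The lower bound follows from the identity map, as in Corollary 3.5. ∎

**Remark 4.8.** No Predictor is accurate on this family. Let $x_1=1$ and $x_{t+1}=\xi_tx_t$, with the $\xi_t$ independent and uniform on $[1/4,1/2]$. Linear interpolation through $(0,0)$ and the points $(x_t,x_{t+1})$ gives a map in $\mathrm{Lip}_1\cap\mathrm{Mon}_1$. Every Predictor misses each of $x_2,\dots,x_T$ almost surely.

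### 4.4 Lower Bounds on the Minimax Regret

*Proof of Theorem 4.1(a).* The usual binary search is the orbit of a contraction. Let $x_1=1/2$ and $x_{t+1}=x_t+\sigma_t10^{-t}$, with independent fair signs $\sigma_t$. For $s<t$,
$$|x_s-x_t|\ge\tfrac89\,10^{-s},\qquad|x_{s+1}-x_{t+1}|\le\tfrac19\,10^{-s}.$$
So $x_t\mapsto x_{t+1}$ extends to a $1/8$-Lipschitz map. The labels $\mathbf 1[x_t>x_{T+1}]=\mathbf 1[\sigma_t=-1]$ are realizable, and every learner has expected loss $T/2$. ∎

For piecewise monotone maps, the adversary can carry out one step of a binary search in every $O(\log T)$ rounds.

*Proof of the lower bound in Theorem 4.1(b).* Let $G(z)=\min\{2z,2-2z\}$ be the tent map, with increasing lap $0$ and decreasing lap $1$. Put $b=\lceil\log_2T\rceil+1$, $\beta=3b+7$ and $J=\lceil T/\beta\rceil$.

Draw fair bits $\sigma_1,\dots,\sigma_J$. Set $n_j=j$ if $\sigma_j=0$, and $n_j=2^b-j$ otherwise. Let $\langle n\rangle$ be the $b$-digit binary expansion of $n$, with $0$ replaced by $011$ and $1$ by $110$. With $\mu=1100011$, form the word
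$$\mu\langle n_1\rangle\mu\langle n_2\rangle\cdots\mu\langle n_J\rangle\mu.$$
The points whose itinerary starts with this word form a nondegenerate interval. Choose an irrational $z_1$ in it, and let $z_{t+1}=G(z_t)$. These points are distinct and lie in $(0,1)$.

The substring $000$ occurs only in the displayed copies of $\mu$. So, up to time $T$, the orbit visits $[\mu]$ exactly at the times $t_j=(j-1)\beta+1$. Each of $\mu$, $011$ and $110$ has an even number of ones, so the points $z_{t_j}$ are ordered like the numbers $n_j$. Consequently:

- for $i<j$, we have $z_{t_i}<z_{t_j}$ exactly when $\sigma_i=0$;
- some $\vartheta\in[\mu]$ satisfies $\mathbf 1[z_{t_j}>\vartheta]=\sigma_j$ for all $j$.

Set $y_t=\mathbf 1[z_t>\vartheta]$. We claim that $\sigma_{<j}$ determines the labels before time $t_j$ and the order of $z_1,\dots,z_{t_j}$. Indeed, it determines the letters up to position $t_j+6$. These letters give the side of $[\mu]$ on which each earlier point outside $[\mu]$ lies, and hence its label.

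To compare $z_s$ and $z_t$ with $s<t\le t_j$, advance both by $t_j-t$ steps. Either the known letters decide the order on the way, or we are left to compare an earlier point with $z_{t_j}$. That comparison is decided by the point's side of $[\mu]$, or by one of the bits $\sigma_{<j}$. This proves the claim.

Now place each $x_t$ at the midpoint of the gap in $\{0,1,x_1,\dots,x_{t-1}\}$ that matches the rank of $z_t$ among $z_1,\dots,z_t$. Choose an increasing homeomorphism $\varphi$ of $[0,1]$ with $\varphi(z_t)=x_t$ for $t\le T$. Then $x_{1:T}$ is an orbit of $\varphi\circ G\circ\varphi^{-1}$, a continuous map with two laps. The threshold $\varphi(\vartheta)$ has zero loss.

By the claim, everything the learner has seen when it predicts in round $t_j$ is independent of $y_{t_j}=\sigma_j$. Its expected regret is at least $J/2=\Omega(T/\log T)$. ∎

For a Lipschitz map, a query at depth $j$ can be made in about $j$ rounds. Spreading the rounds over all depths gains a factor $\sqrt{\log T}$.

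*Proof of Theorem 4.1(d).* Let $T$ be large, $b=\lceil\log_2T\rceil$ and $r=\lfloor T^{1/3}\rfloor$. We write a string over $\{1,3,5,7\}$, with one letter per round. A *tag* is the letter $7$ followed by $b$ letters from $\{1,5\}$. No tag is used twice.

Stage $j\le r$ consists of
$$m_j=\Big\lfloor\frac{T}{(j+b+1)^2\log T}\Big\rfloor$$
blocks, each being $w_1\cdots w_{j-1}3$ followed by a new tag. The first rounds of these blocks form a group. Set $w_j=5$ if its majority label is $0$, and $w_j=1$ otherwise. The stages have total length at most $T$. Append new tags until one starts after position $T+1$.

Let the decimal digits of $x_t$ be the letters from position $t$ through the end of the first tag that starts at or after $t$. Then $x_t$ depends only on the majorities of completed groups.

Since tags are unique, the suffixes at two different positions first differ at a place $P$ that lies within both truncations. The two examples are then between $10^{-P}$ and $7\cdot10^{-P}$ apart. If $P\ge2$, their successors have the same order and first differ at place $P-1$. Hence $x_t\mapsto x_{t+1}$ is $70$-Lipschitz, and it is increasing on the examples with any given first digit. Linear interpolation with $g(0)=0$ and $g(1)=1$ gives a map in $\mathrm{Lip}_{70}\cap\mathrm{Mon}_7$.

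The threshold $0.w_1\cdots w_r$ agrees with every majority. By Lemma 2.3, the regret is at least $\sum_j\sqrt{m_j/8}=\Omega(\sqrt{T\log T})$. ∎

## 5 Conclusions

For examples generated by an interval map, the number of prediction mistakes does not determine the regret. The restart bound of [RXZ25] is optimal for known Lipschitz maps, but it can be loose by a polynomial factor for maps with few laps. When the map has both properties and $V$ is fixed, the same rate is achievable up to logarithms with no Predictor. Dropping either property makes the regret nearly linear.

Three questions remain open. We do not know whether the linear dependence on $V$ in Theorem 4.1(c) can be improved to match the known-map rate. Without shocks, the exponent of $\log T$ lies between $1/2$ and $5/2$ for large fixed $k$ and $L$. Finally, our learners enumerate large covers, and we have not made them efficient.
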